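# A Sharp Acceleration Threshold for a Two-Step Inertial Viscosity Algorithm in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when inertia accelerates the two-step inertial viscosity scheme of Wattanataweekul, Janngam and Suantai on the class of all nonexpansive mappings of Banach spaces. Suppose that the viscosity is zero, the averaging weight is a constant in $(0,1)$, and each inertial coefficient is subject only to a lower bound. The best worst-case fixed-point residual then has order $1/n$ if both coefficients may reach $-1$, and order $1/\sqrt n$ otherwise. In particular, two-step inertia is faster than every one-step rule, including unbounded, sign-changing and adaptive rules. The lower bound holds on a single nonlinear isometry. In Hilbert spaces, we prove the same threshold when the inertial points are convex combinations of iterates. The fast rate comes from an explicit schedule and persists for slowly varying parameters and mappings with vanishing viscosity. In Hilbert spaces, under the usual viscosity conditions, this schedule also gives strong convergence without an inertial safeguard.

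**Keywords:** two-step inertia; nonexpansive mapping; viscosity approximation; lower bounds; convex bilevel optimization.

**MSC:** 47H09; 47J26; 90C25

## 1. Introduction

A convex bilevel problem asks for the best minimizer of one function according to another:

$$\min_{x\in S_*}\omega(x),\qquad S_*=\operatorname{argmin}(\psi_1+\psi_2). \tag{1}$$

Under standard assumptions, $S_*$ is the fixed-point set of a nonexpansive mapping $T$, and a gradient step on $\omega$ is a contraction $F$. The viscosity method of Moudafi [2],

$$x_{n+1}=\gamma_nF(x_n)+(1-\gamma_n)Tx_n,$$

then solves (1), as shown by Sabach and Shtern [3].

Inertial terms are often added to such methods in the hope of making them faster. For a family $\{T_n\}$ of nonexpansive mappings, Wattanataweekul, Janngam and Suantai [1] studied the scheme

$$\begin{cases}
w_n=x_n+\vartheta_n(x_n-x_{n-1})+\delta_n(x_{n-1}-x_{n-2}),\\
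z_n=(1-\gamma_n)T_nw_n+\gamma_nF(w_n),\\
x_{n+1}=(1-\beta_n)T_nw_n+\beta_nT_nz_n.
\end{cases}\tag{2}$$

The one-step case $\delta_n=0$ is due to Jailoka et al. [4]. In [1], the coefficients satisfy $\vartheta_n\ge0\ge\delta_n$, and a safeguard makes both inertial terms $o(\gamma_n)$. Strong convergence is proved in Hilbert spaces, while the gain in speed is supported by experiments. The second inertial term is motivated by suggestions and examples of Polyak [5], Liang [6], and Poon and Liang [7]. This leaves a basic question: *can two inertial terms achieve a worst-case rate that no choice of one inertial term achieves?*

For $\beta_n=\gamma_n=0$, scheme (2) is Mann's mean value process [8] with three real weights per row. Convergence results for multi-step processes are given in [9,10]. In normed spaces, the residual $\|x_n-Tx_n\|$ of the Krasnosel'skiĭ–Mann iteration has sharp order $n^{-1/2}$ [11–13]. Halpern's iteration [14] attains the optimal order $n^{-1}$ [3,13]. Contreras and Cominetti [13] also reported numerical evidence that several extensions of the Krasnosel'skiĭ–Mann iteration remain slow.

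The order $n^{-1}$ is further attained by momentum methods in Hilbert spaces [15–17] and by the dual Halpern iteration in normed spaces [18]. These fast methods retain an anchor or reuse inputs of $T$. In (2), every new iterate is formed from outputs of $T_n$ alone, and only three iterates are kept.

We answer the question affirmatively in Banach spaces and locate the exact threshold.

* An explicit schedule with $-1\le\vartheta_n\le\delta_n\le0$ gives residual $O(1/n)$ in every normed space. The other data must vary slowly, with $\gamma_n\to0$ and $\lim\beta_n<1$ (Theorem 1).
* There is one isometry of a Banach space on which, for $F=0$ and $\{\beta_n\}$ of bounded variation, the residual is at least $c(n+1)^{-1/2}\prod_{i<n}(1-\gamma_i)$ whenever $\liminf\vartheta_n>-1$ or $\liminf\delta_n>-1$ (Theorem 3). This covers all one-step rules and all rules with the signs used in [1].
* Without viscosity and with constant $\beta_n\in(0,1)$, both orders are sharp (Theorem 4).

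The upper bound uses Halpern's anchoring idea with an anchor that moves and is restarted; restarts and moving anchors occur in other forms in [19,20]. The isometry is built from Arens–Eells spaces [21]. It extends to signed weights the recursive transport metrics of Bravo and Cominetti [12]. The main step of the lower bound is a nonlinear replacement for the mean of a signed measure, which stays under control however large the inertial coefficients are.

Section 2 develops the tools, and Section 3 contains the algorithm and the main theorems. Section 4 returns to problem (1), and Section 5 states the conclusions and limitations.

## 2. Preliminaries

All spaces are real. A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *$k$-contraction* if it is $k$-Lipschitz with $k<1$. We run (2) for $n\ge0$, with $x_{-2}=x_{-1}=x_0$, $\beta_n\in[0,1]$ and $\gamma_n\in[0,1)$. Note that

$$w_n=(1+\vartheta_n)x_n+(\delta_n-\vartheta_n)x_{n-1}-\delta_nx_{n-2}.$$

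These weights are nonnegative exactly when $-1\le\vartheta_n\le\delta_n\le0$.

**Lemma 1** ([22]). *A real $1$-Lipschitz function on a subset of a metric space has a $1$-Lipschitz extension to the whole space.*

**Lemma 2** ([23]). *Let $T$ be a nonexpansive self-mapping of a closed convex subset of a Hilbert space. If $y_n\rightharpoonup y$ and $\|y_n-Ty_n\|\to0$, then $Ty=y$.*

We next construct the mapping used for the lower bound.

**Definition 1.** Put $V_0=\{0\}$. Given the normed space $V_n$, let $V_{n+1}$ be the vector space whose basis consists of a symbol $e$ and the symbols $[v]$, $v\in V_n\setminus\{0\}$. Set $[0]=0$ and

$$\Big\|be+\sum_i b_i[v_i]\Big\|=|b|+\sup_g\Big|\sum_i b_ig(v_i)\Big|, \tag{3}$$

where $g$ ranges over the real $1$-Lipschitz functions on $V_n$ with $g(0)=0$.

This is a norm. By induction and Lemma 1, $V_n$ is isometrically a subspace of $V_{n+1}$. Testing with $g=\|\cdot-v'\|-\|v'\|$ shows that $\|[v]-[v']\|=\|v-v'\|$. Hence $v\mapsto[v]$ extends to an isometry $\tau$ of the completion $X$ of $\bigcup_nV_n$ into itself. We have $\tau0=0$ and $\|e\|=1$.

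The following lemma compares $\tau$ with models that may be slightly expansive.

**Lemma 3.** *Let $u_0=e$, $v_i=\sum_{j\le i}a_{ij}u_j$ and $u_{i+1}=\tau v_i$ for $0\le i<N$, with real $a_{ij}$. Let $u'_0,\dots,u'_N$ lie in a seminormed space, with $\|u'_0\|\le1$, and put $v'_i=\sum_{j\le i}a_{ij}u'_j$. Suppose that $\lambda_i\in(0,1]$ satisfy*

$$\lambda_i\|u'_{i+1}\|\le\|v'_i\|,\qquad \lambda_i\|u'_{i+1}-u'_{j+1}\|\le\|v'_i-v'_j\|\quad(j<i).$$

*Then, for all real $b_0,\dots,b_N$,*

$$\Big\|\sum_i b_iu_i\Big\|\ge\Lambda_N\Big\|\sum_i b_iu'_i\Big\|,\qquad \Lambda_N=\prod_{i<N}\lambda_i.$$

**Proof.** We use induction on $N$, the case $N=0$ being clear. For $j<i<N$, the induction hypothesis gives

$$\|v_i-v_j\|\ge\Lambda_i\|v'_i-v'_j\|\ge\Lambda_N\|u'_{i+1}-u'_{j+1}\|.$$

Similarly, $\|v_i\|\ge\Lambda_N\|u'_{i+1}\|$ for all $i<N$. Let $y^*$ be a linear functional dominated by the seminorm. The assignments $g(0)=0$ and $g(v_i)=\Lambda_Ny^*(u'_{i+1})$ are therefore consistent and $1$-Lipschitz. By Lemma 1 and (3),

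$$\Big\|\sum_i b_iu_i\Big\|\ge|b_0|+\Lambda_N\Big|y^*\Big(\sum_{i\ge1}b_iu'_i\Big)\Big|\ge\Lambda_N\Big|y^*\Big(\sum_i b_iu'_i\Big)\Big|.$$

Taking the supremum over $y^*$ proves the claim. ∎

Our model consists of finitely supported signed measures on $\mathbb R$. Write $\chi_t$ for the unit mass at $t$.

**Definition 2.** For such a measure $\mu$ of total mass one, let $Y_\mu(t)$ be $\mu((t,\infty))$ truncated to $[-1,2]$, and put

$$G_\mu(m)=\int_{-\infty}^m|1-Y_\mu(t)|\,dt-\int_m^\infty|Y_\mu(t)|\,dt.$$

This function is piecewise affine, with slopes between $1$ and $3$. Its unique zero $\kappa(\mu)$ is the *balance point* of $\mu$.

The balance point lies in the convex hull of the support and commutes with translations and reflections. For a probability measure, it is the mean.

For $r>0$ and $x\ge0$, define

$$h(t)=\frac1{2r}\Big(1-\frac{t^2}{r^2}\Big)_+,\qquad \Psi(x)=\int_{-x/2}^{x/2}h(t)\,dt.$$

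Then $\int h=2/3$ and

$$\frac38\min\Big\{\frac xr,1\Big\}\le\Psi(x)\le\frac x{2r}. \tag{4}$$

Let $\|\mu\|_r$ be the supremum of $|\int f\,d\mu|$ over all $f:\mathbb R\to[-1,1]$ satisfying $|f(s)-f(t)|\le\Psi(|s-t|)$. In particular, $\|\chi_t\|_r=1$ and $\|\chi_s-\chi_t\|_r\le\Psi(|s-t|)$.

**Lemma 4.** *Let $\mu,\nu$ have mass one and supports of diameter at most $\ell$, where $r^2\ge22\ell^2$. Let $a,b\in(0,1]$. Assume that $\mu$ is a point mass if $a<1$, and that $\nu$ is a point mass if $b<1$. Then*

$$\|a\mu-b\nu\|_r\ge\max\{a,b\}\Big(1-\frac{11\ell^2}{r^2}\Big)\Psi(|\kappa(\mu)-\kappa(\nu)|).$$

**Proof.** We may assume that $\kappa(\mu)=x/2$ and $\kappa(\nu)=-x/2$, with $x\ge0$. Let $f$ be a primitive of $h(t)\operatorname{sgn}\big((\mu-\nu)((t,\infty))\big)$ that vanishes at some point. Since $h$ is even and nonincreasing on $[0,\infty)$, this is an admissible test function.

If $a\ne b$, the measure with the smaller coefficient is a point mass, and we let $f$ vanish at its atom. In all cases,

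$$\int f\,d(a\mu-b\nu)=\max\{a,b\}\int f\,d(\mu-\nu)\ge\max\{a,b\}\int h\,|Y_\mu-Y_\nu|.$$

Define $E_\mu=-|1-Y_\mu|$ to the left of $\kappa(\mu)$ and $E_\mu=|Y_\mu|$ to its right. This function has integral zero and absolute value at most $2$. It vanishes outside an interval of length $\ell$ containing $\kappa(\mu)$. Define $E_\nu$ in the same way. The triangle inequality, applied on the three intervals determined by $\pm x/2$, gives

$$g:=\mathbf 1_{(-x/2,x/2)}+E_\mu-E_\nu\le|Y_\mu-Y_\nu|\quad\text{a.e.}$$

If $x\le\ell$, then $g$ is supported in $[-3\ell/2,3\ell/2]$ and has integral $x$. Therefore

$$\int hg_+\ge\frac x{2r}\Big(1-\frac{9\ell^2}{4r^2}\Big),$$

which suffices by (4).

If $x>\ell$, then $|h(t)-h(m)|\le\ell r^{-2}\min\{x/r,1\}$ for $m=\pm x/2$ and $|t-m|\le\ell$. Since $E_\mu$ and $E_\nu$ have integral zero,

$$\int hg\ge\Psi(x)-\frac{4\ell^2}{r^2}\min\Big\{\frac xr,1\Big\}\ge\Big(1-\frac{11\ell^2}{r^2}\Big)\Psi(x).\qquad∎$$

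## 3. Main Results

Let $C$ be a convex subset of a normed space and $F:C\to C$ a $k$-contraction. Let $T_n:C\to C$ be nonexpansive, and let $p\in\Gamma:=\bigcap_n\operatorname{Fix}(T_n)$. For $x_0\in C$, put

$$D=\max\Big\{\|x_0-p\|,\frac{\|F(p)-p\|}{1-k}\Big\},\qquad B=\{x\in C:\|x-p\|\le D\}.$$

If all $\gamma_n$ vanish, we may take $F\equiv p$, so that $D=\|x_0-p\|$.

---

**Algorithm 1** Staged Two-Step Inertial Viscosity Algorithm

**Initialization:** Take $x_{-2}=x_{-1}=x_0\in C$. Define

$$N_0=0,\qquad q_j=\lceil(N_j+1)/9\rceil,\qquad N_{j+1}=N_j+3q_j-1.$$

For $N_j\le n<N_{j+1}$, perform the following steps.

**Step 1.** Choose

$$(\vartheta_n,\delta_n)=\begin{cases}
(0,0),&n=N_j,\\
(-1/q_j,\,0),&n-N_j\equiv1\pmod3,\\
(-1,-1),&n-N_j\equiv2\pmod3,\\
(-1+1/q_j,\,0),&n-N_j\equiv0\pmod3,\ n>N_j.
\end{cases}$$

**Step 2.** Compute $w_n$, $z_n$ and $x_{n+1}$ by (2).

---

The schedule interleaves two sequences. The slower one is updated half as often and serves as an anchor for the faster one. We impose the following conditions, with a constant $K\ge0$.

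**(C1)** $\gamma_n\to0$, $\beta_n\to\beta<1$, and $|\beta_{n+1}-\beta_n|+|\gamma_{n+1}-\gamma_n|\le K(n+1)^{-2}$.

**(C2)** $T_n$ converges pointwise to a mapping $T:C\to C$, and $\sup_{x\in B}\|T_{n+1}x-T_nx\|\le KD(n+1)^{-2}$.

**Theorem 1.** *Under (C1) and (C2), Algorithm 1 satisfies, for every $n\ge0$,*

$$\max\{\|x_n-Tx_n\|,\|w_n-Tw_n\|\}\le\frac{280(1+7K)D}{(1-\beta)(n+6)}.$$

**Proof.** Write $x_{n+1}=S_nw_n$ and $S=(1-\beta)T+\beta T^2$. Each $S_n$ is a nonexpansive self-mapping of $B$. Each $w_n$ is a convex combination of iterates, so all points stay in $B$.

By (C1) and (C2), $S_n\to S$ uniformly on $B$, and $\sup_B\|S_{n+1}-S_n\|\le4KD(n+1)^{-2}$. Fix a stage, and write $N=N_j$, $q=q_j$, $\varepsilon=1/q$ and $\rho_j=\|x_N-Sx_N\|$. Then

$$\zeta:=\sum_{n\ge N}\sup_B\|S_{n+1}-S_n\|\le\frac{48KD}{N+6}.$$

Put $u_0=x_N$ and, for $0\le m<q$,

$$a_m=x_{N+3m},\qquad u_{2m+1}=x_{N+3m+1},\qquad u_{2m+2}=x_{N+3m+2}.$$

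By Step 1, $a_{m+1}$ is the image of $a_m$ under the current $S_n$, and $u_{i+1}$ is the image of

$$v_i=\varepsilon a_{\lfloor i/2\rfloor}+(1-\varepsilon)u_i.$$

The first increment of either sequence is at most $\rho_j+\zeta$. Nonexpansiveness and the definition of $\zeta$ then give

$$\|a_{m+1}-a_m\|\le R:=\rho_j+2\zeta.$$

The anchors in $v_i$ and $v_{i-1}$ coincide when $i$ is odd. Thus $d_i=\|u_{i+1}-u_i\|$ satisfies

$$d_i\le(1-\varepsilon)d_{i-1}+\varepsilon R\,\mathbf 1_{\{i\text{ even}\}}+\zeta_i,\qquad \zeta_i\ge0,\quad\sum_i\zeta_i\le\zeta.$$

Consequently $d_i\le R\alpha_i+\zeta$, where $\alpha_0=1$ and $\alpha_i=(1-\varepsilon)\alpha_{i-1}+\varepsilon\mathbf 1_{\{i\text{ even}\}}$. Clearly $\alpha_i\le1$. Since $\alpha_1=1-\varepsilon$ and $(1-\varepsilon)^2+2\varepsilon(1-\varepsilon)\le1$, induction gives

$$\alpha_{2m-1}\le\tfrac12\big(1+(1-\varepsilon)^{2m}\big).$$

In particular, $\alpha_{2q-1}\le(1+\exp(-2))/2<0.57$.

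Both $w_n$ and $x_{n+1}$ have $S$-residual at most $\|w_n-x_{n+1}\|+\zeta$. Also, $\|v_i-u_{i+1}\|\le d_i+2D/q$. Hence all these residuals in the stage are at most $\rho_j+4\zeta+2D/q$. At the last point $x_{N_{j+1}}=u_{2q}$, we obtain

$$\rho_{j+1}\le0.57\rho_j+4\zeta+2D/q.$$

The definition of the stages gives $q_j\ge(N_j+6)/14$ and $N_{j+1}+6\le\frac43(N_j+6)$. With $E=28(1+7K)D$, it follows that $4\zeta+2D/q\le E/(N_j+6)$. Since $\rho_0\le2D$ and $\frac43(0.57\cdot6+1)<6$, induction yields

$$\rho_j\le\frac{6E}{N_j+6}.$$

The $S$-residuals of $x_n$ and $w_n$ are therefore at most $10E/(n+6)$ for all $n$. The theorem follows from

$$\|x-Sx\|\ge\|x-Tx\|-\beta\|Tx-T^2x\|\ge(1-\beta)\|x-Tx\|.\qquad∎$$

The schedule also preserves the selection property of the viscosity step.

**Theorem 2.** *In addition to (C1) and (C2), let $C$ be a closed convex subset of a Hilbert space, and assume that $\operatorname{Fix}(T)=\Gamma$, $\beta>0$ and $\sum_n\gamma_n=\infty$. Then Algorithm 1 converges strongly to the unique point $p_*=P_\Gamma F(p_*)$, where $P_\Gamma$ is the metric projection.*

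**Proof.** Put $t_n=(1-k)\beta_n\gamma_n$ and $b_n=\frac2{1-k}\langle F(p_*)-p_*,z_n-p_*\rangle$. As in [1], the inequality $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ gives

$$\|z_n-p_*\|^2\le(1-(1-k)\gamma_n)\|w_n-p_*\|^2+(1-k)\gamma_nb_n.$$

By convexity,

$$\|x_{n+1}-p_*\|^2\le(1-t_n)\|w_n-p_*\|^2+t_nb_n.$$

Theorem 1 implies $\|w_n-Tw_n\|\to0$, and hence $\|z_n-w_n\|\to0$. By Lemma 2, all weak cluster points of $\{z_n\}$ lie in $\Gamma$. Since $\langle F(p_*)-p_*,y-p_*\rangle\le0$ for $y\in\Gamma$, we have $\limsup b_n\le0$.

Fix $\varepsilon>0$, and let $A_n$ be the maximum of $(\|x_i-p_*\|^2-\varepsilon)_+$ over $n-2\le i\le n$. For large $n$,

$$A_{n+1}\le A_n,\qquad A_{n+3}\le\big(1-\min\{t_n,t_{n+1},t_{n+2}\}\big)A_n.$$

The sequence $\{t_n\}$ has bounded variation and a divergent sum. Hence $\sum_m\min\{t_{3m},t_{3m+1},t_{3m+2}\}=\infty$, and $A_n\to0$. Since $\varepsilon$ was arbitrary, $x_n\to p_*$. ∎

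We now allow arbitrary real inertial coefficients in (2), subject to the following assumptions. Fix $W\ge0$, $\eta\in(0,1]$ and $n_0\ge0$.

**(A1)** $\sum_n|\beta_{n+1}-\beta_n|\le W$.

**(A2)** Either (a) $\delta_n\ge-1+\eta$ for all $n\ge n_0$, or (b) $\vartheta_n\ge-1+\eta$ for all $n\ge n_0$.

Associate with these parameters the measures $\pi_{-2}=\pi_{-1}=\pi_0=\chi_0$ and

$$\begin{aligned}
\mu_n&=(1+\vartheta_n)\pi_n+(\delta_n-\vartheta_n)\pi_{n-1}-\delta_n\pi_{n-2},\qquad \kappa_n=\kappa(\mu_n),\\
\pi_{n+1}&=(1-\beta_n)\chi_{\kappa_n+1}+\beta_n\chi_{\kappa_n+2}.
\end{aligned}\tag{5}$$

Let $\phi_n$ be the mean of $\pi_n$, so that $\phi_{n+1}=\kappa_n+1+\beta_n$. Call $(\phi_{n-2},\phi_{n-1},\phi_n)$ the *window* at $n$. Denote its maximum by $M_n$, its minimum by $m_n$, and its width by $\Delta_n=M_n-m_n$.

**Lemma 5.** *Under (A1) and (A2), $\sup_n\Delta_n$ is bounded by a constant depending only on $W$, $\eta$ and $n_0$.*

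**Proof.** Each $\pi_n$ is supported in a unit interval containing $\phi_n$. Hence $m_n-1\le\kappa_n\le M_n+1$, and

$$m_{n+1}\ge m_n,\qquad M_{n+1}\le M_n+3,\qquad\Delta_{n+1}\le\Delta_n+3. \tag{6}$$

*Step 1: Two properties of the balance point.*

(P1) If $M_n$ exceeds both other entries of the window by at least $4$, then $\kappa_n\le M_n$. If $m_n$ is at least $4$ below both other entries, then $\kappa_n\ge m_n$.

To prove this, let $\pi$ be the measure with mean $M_n$, let $a$ be its weight in $\mu_n$, and let $[y,y+1]$ contain its support. The other two measures are supported in $(-\infty,y-2]$. Thus $\mu_n((t,\infty))=a\pi((t,\infty))$ for $t>y-2$.

If $|a-1|\ge1$, the interval $(y-2,y)$ contributes at least $2$ to $G_{\mu_n}(M_n)$, while the subtracted integral is at most $2$. If $|a-1|<1$, that interval contributes $2|a-1|$. The contribution of $[y,y+1]$ is then at least $-|a-1|$, because it is zero when $a=1$. In both cases $G_{\mu_n}(M_n)\ge0$. Reflection gives the second assertion.

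(P2) Let $J\subset[m_n-1,M_n+1]$ be an interval. If $Y_{\mu_n}\ge\eta$ on $J$, then $\kappa_n\ge m_n-1+\eta|J|/3$. If $Y_{\mu_n}\le1-\eta$ on $J$, then $\kappa_n\le M_n+1-\eta|J|/3$.

Indeed, these hypotheses give $G_{\mu_n}(m_n-1)\le-\eta|J|$ and $G_{\mu_n}(M_n+1)\ge\eta|J|$, respectively, and the slope of $G_{\mu_n}$ is at most $3$.

*Step 2: The pattern of wide windows.*

Put $b=33+4W$, and let $Q$ be large. Suppose that $\Delta_n>Q+b$ for some $n$. Let $t$ be the first such index, and $s<t$ the last index with $\Delta_s\le Q$. By (6),

$$Q-3\le\Delta_n\le Q+b+3\qquad(s\le n\le t).$$

Moreover, $t-s>11$, and $s\ge(Q-3)/3\ge n_0$ for large $Q$. On $[s,t]$, the increments of $m_n$ and $M_n$ have absolute value at most $b+9$.

Set $\xi_n=(\phi_n-m_n)/\Delta_n$. Give $n$ the label $1$ if $\xi_n>3/4$, and the label $0$ if $\xi_n<1/4$. We claim that, for $Q$ large in terms of $W,\eta,n_0$, every index in $[s+2,t-2]$ is labelled, and the labels there contain none of the words

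$$000,\qquad111,\qquad0010,\qquad1101. \tag{7}$$

Otherwise, take counterexamples with $Q\to\infty$, all satisfying the same alternative in (A2). In each, choose eight consecutive indices in $[s,t]$ whose middle four contain a violation. Along a subsequence, the corresponding values of $\xi_n$ converge to $y_1,\dots,y_8\in[0,1]$. Since $m_n$ and $M_n$ vary by $o(Q)$ on these indices, every three consecutive $y_i$ include both $0$ and $1$.

If the top entry of a window is isolated and has weight $a$, the tail of $\mu_n$ equals $a$ in the gap between the supports below it. For an isolated bottom entry, the tail equals $1-a$ in the gap above it. Thus (P2) gives the following rules for $3\le i\le7$.

* In case (a), the oldest weight is at most $1-\eta$. If $y_{i-2}\in\{0,1\}$ differs from both $y_{i-1}$ and $y_i$, then $y_{i+1}\ne y_{i-2}$.
* In case (b), the newest weight is at least $\eta$. If $y_i\in\{0,1\}$ differs from both $y_{i-2}$ and $y_{i-1}$, then $y_{i+1}\ne1-y_i$.

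In case (a), suppose that $\{y_{i-1},y_i\}$ omits a value $v\in\{0,1\}$. Then $y_{i-2}=y_{i+1}=v$, contrary to the rule. Hence $y_2,\dots,y_7$ alternate between $0$ and $1$.

In case (b), suppose that $0<y_i<1$ for some $3\le i\le6$. Then $\{y_{i-1},y_{i+1}\}=\{y_{i+1},y_{i+2}\}=\{0,1\}$, contrary to the rule at $i+1$. The rule also excludes $0010$ and $1101$.

In both cases $y_3,\dots,y_6$ belong to $\{0,1\}$ and avoid (7). This contradiction proves the claim. Enlarging $Q$, we also ensure that, within a labelled window, each entry labelled $1$ exceeds each entry labelled $0$ by at least $4$.

*Step 3: A wide window cannot keep growing.*

Call $n\in[s+5,t-2]$ *regular* if its label occurs exactly once among the preceding three labels. By (7), an irregular index ends a word $1011$ or $0100$. After any two equal consecutive labels, (7) forces the pattern $\cdots11001100\cdots$, and all later indices are regular. Thus there is at most one irregular index.

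Let $(i,j]$ consist of regular indices, and put $c_n=1+\beta_{n-1}\le2$. Write $\Sigma_1$ and $\Sigma_0$ for the sums of $c_n$ over its indices labelled $1$ and $0$.

If $n$ has label $1$, then (P1) gives $M_n\le M_{n-1}+c_n$. If it has label $0$, then $M_n\le M_{n-1}$. Therefore $M_j\le M_i+\Sigma_1$.

If $n$ has label $0$, then (P1) gives $\phi_n\ge m_{n-1}+c_n$. Here $m_{n-1}$ is the value of $\phi$ at the preceding index labelled $0$. The minimum $m_j$ is attained at one of the last two indices labelled $0$ up to $j$. Therefore $m_j\ge m_i+\Sigma_0-2$.

Any four consecutive indices in $(i,j]$ carry two labels of each kind. So in every initial segment of $(i,j]$, the numbers of the two labels differ by at most $2$. Summation by parts and (A1) give $\Sigma_1-\Sigma_0\le2(2+W)$. Consequently,

$$\Delta_j-\Delta_i\le6+2W.$$

The interval $(s,t]$ consists of at most two such intervals and at most seven other indices. By (6),

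$$\Delta_t-\Delta_s\le2(6+2W)+21=b.$$

This contradicts the choice of $s$ and $t$. Hence $\Delta_n\le Q+b$ for all $n$. ∎

**Theorem 3.** *Run (2) in the space $X$ of Definition 1, with $T_n=\tau$, $F=0$ and $x_0=e$. There is $c=c(W,\eta,n_0)>0$ such that every choice of parameters satisfying (A1) and (A2) gives*

$$\|x_n-\tau x_n\|\ge\frac c{\sqrt{n+1}}\prod_{i<n}(1-\gamma_i)\qquad(n\ge0).$$

**Proof.** By Lemma 5, there is $\ell=\ell(W,\eta,n_0)$ with $\Delta_i+2\le\ell$ for all $i$. All measures in (5) therefore have supports of diameter at most $\ell$. Fix $n$, and take $r^2=22\ell^2(2n+1)$.

Apply Lemma 3 with $N=2n+1$ to the successive arguments

$$w_0,z_0,\dots,w_{n-1},z_{n-1},x_n$$

of $\tau$. Each is a linear combination of $e$ and earlier outputs, with coefficients given by (2). For the model, use the seminorm $\|\cdot\|_r$ and

$$u'_0=\chi_0,\qquad u'_{2i+1}=\chi_{\kappa_i+1},\quad u'_{2i+2}=\chi_{\kappa_i+2}\quad(i<n),\qquad u'_{2n+1}=\chi_{\phi_n+1}.$$

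The model arguments are

$$v'_{2i}=\mu_i,\quad v'_{2i+1}=(1-\gamma_i)\chi_{\kappa_i+1}\quad(i<n),\qquad v'_{2n}=\pi_n.$$

Thus $v'_j=a_j\nu_j$ and $u'_{j+1}=\chi_{\kappa(\nu_j)+1}$, where $\nu_j$ has mass one and is a point mass whenever $a_j<1$.

The constant test function gives $\|v'_j\|_r\ge a_j$. Together with Lemma 4, this verifies the hypotheses of Lemma 3 for

$$\lambda_j=a_j\Big(1-\frac1{2(2n+1)}\Big).$$

By Bernoulli's inequality, $\Lambda_{2n+1}\ge\frac12\prod_{i<n}(1-\gamma_i)$. Lemmas 3 and 4 and estimate (4) now yield

$$\|x_n-\tau x_n\|\ge\Lambda_{2n+1}\|\pi_n-\chi_{\phi_n+1}\|_r\ge\frac{\Lambda_{2n+1}}2\Psi(1)\ge\frac3{32r}\prod_{i<n}(1-\gamma_i).\qquad∎$$

**Remark 1.** The mapping $\tau$ does not depend on the parameters. Theorem 3 therefore applies to every realization of an adaptive or random rule satisfying (A1) and (A2), even if the rule has complete knowledge of $\tau$.

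**Remark 2.** For prescribed parameters and a given $n$, the same bound holds for some nonexpansive mapping of $(\mathbb R^d,\|\cdot\|_\infty)$. Let $Z$ consist of $0$ and the finitely many arguments used above. Choose norming functionals for all differences of points of $Z$ and for $x_n-\tau x_n$. They form a linear map $J:X\to\mathbb R^d$ of norm at most one. The map $Jv\mapsto J\tau v$ is nonexpansive on $JZ$, and Lemma 1 extends it coordinatewise. The run started at $Je$ has the same residual at step $n$.

To show that Theorem 3 is sharp, we adapt the random-walk argument of [11].

**Proposition 1.** *Let $T_n=T$ be a nonexpansive self-mapping of a convex subset of a normed space, with fixed point $p$. If $\vartheta_n=\delta_n=\gamma_n=0$ and $\beta_n=\beta\in(0,1)$, then*

$$\|x_n-Tx_n\|\le\frac{C_\beta\|x_0-p\|}{\sqrt{n+1}},$$

*where $C_\beta$ depends only on $\beta$.*

**Proof.** Put $D=\|x_0-p\|$. All points lie within distance $D$ of $p$, so we may assume $n\ge3$. Let $y_i=Tx_i$ and $y'_i=Ty_i$.

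Consider a Markov chain on these symbols. It moves from $y'_i$ to $y_i$. For $i\ge1$, it moves from $y_i$ to $y_{i-1}$ or $y'_{i-1}$ with probabilities $1-\beta$ and $\beta$. Every state other than $y_0$ is the image under $T$ of the mean of its successor.

Take independent copies $Z_t,Z'_t$ starting at $y_n$. By nonexpansiveness and Jensen's inequality, $\|Z_t-Z'_{t+1}\|$, stopped when the two symbols coincide, is a submartingale for $0\le t\le n-1$. Since $\mathbb EZ'_1=x_n$,

$$\|Tx_n-x_n\|\le2D\,\mathbb P(\text{no coincidence by time }n-1).$$

The times $\sigma_j,\sigma'_j$ at which the copies visit $y_{n-j}$ are sums of $j$ independent variables with values in $\{1,2\}$. A coincidence occurs if $\sigma'_j-\sigma_j=1$ for some $j\le m:=\lfloor(n-1)/2\rfloor$. This difference is a symmetric walk with steps in $\{-1,0,1\}$ and step variance $2\beta(1-\beta)$. By the reflection principle, it avoids $1$ up to time $m$ with probability

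$$\mathbb P(\sigma'_m-\sigma_m\in\{0,1\})=O_\beta(m^{-1/2}).\qquad∎$$

We can now state the threshold. Take $T_n=T$, $\gamma_n=0$ and $\beta_n=\beta\in(0,1)$. For $\bar\vartheta,\bar\delta\in[0,\infty]$, define

$$\mathcal R_n(\bar\vartheta,\bar\delta)=\inf_{\vartheta_i\ge-\bar\vartheta,\ \delta_i\ge-\bar\delta}\ \sup\|x_n-Tx_n\|.$$

The infimum is over real sequences. The supremum is over all nonexpansive self-mappings $T$ of Banach spaces and all $x_0$ within distance one of a fixed point.

**Theorem 4.** *For $n\ge1$, with constants independent of $n$,*

$$\mathcal R_n(\bar\vartheta,\bar\delta)\asymp\begin{cases}n^{-1},&\bar\vartheta\ge1\text{ and }\bar\delta\ge1,\\ n^{-1/2},&\text{otherwise.}\end{cases}$$

*The same holds with the supremum restricted to Hilbert spaces, provided the coefficients are also required to satisfy $-1\le\vartheta_i\le\delta_i\le0$.*

**Proof.** Theorem 1 and Proposition 1 give the upper bounds in both settings. Theorem 3, with $W=n_0=0$, gives the lower bound of order $n^{-1/2}$ in Banach spaces.

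For the remaining bounds, identify $\mathbb R^2$ with $\mathbb C$, take $x_0=1$, and let $T$ be multiplication by $z$, where $|z|=1$. Then $x_n=P_n(z)$ for a polynomial $P_n$ of degree at most $2n$ with $P_n(1)=1$. The derivative of $(1-z)P_n(z)$ at $1$ has modulus one. Bernstein's inequality therefore gives

$$\max_{|z|=1}|(1-z)P_n(z)|\ge\frac1{2n+1}.$$

This is the lower bound of order $n^{-1}$ in both settings.

Finally, suppose that the weights are nonnegative and $\min\{\bar\vartheta,\bar\delta\}<1$. Then $P_n$ is the generating function of a probability distribution. Its mean is $\phi_n$, because the balance point of a probability measure is its mean. Take $\ell$ as in the proof of Theorem 3. At each step, mixing three distributions raises the largest variance by at most $\ell^2/4$, and the averaging with weight $\beta$ adds at most $1/4$. The variance at step $n$ is thus at most $n\ell^2/2$.

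For $z=\exp(i\theta)$ with $\theta=1/(\ell\sqrt{n+1})$, the inequality $\cos t\ge1-t^2/2$ gives $|P_n(z)|\ge3/4$. Hence $|x_n-Tx_n|\ge\theta/2$. ∎

## 4. Application to Bilevel Optimization and Image Recovery

Consider (1) in a Hilbert space, with $S_*\ne\emptyset$. Let $\psi_1$ be convex with $L$-Lipschitz gradient, and let $\psi_2$ be proper, convex and lower semicontinuous. Let $\omega$ be $\sigma$-strongly convex with $L_\omega$-Lipschitz gradient. Put $\psi=\psi_1+\psi_2$ and

$$T=\operatorname{prox}_{c\psi_2}(I-c\nabla\psi_1),\qquad F=I-s\nabla\omega,\qquad 0<c\le\frac1L,\quad0<s<\frac2{L_\omega+\sigma}.$$

Then $T$ is nonexpansive, $\operatorname{Fix}(T)=S_*$, and $F$ is a contraction [3].

**Corollary 1.** *Assume (C1), $\beta>0$ and $\sum_n\gamma_n=\infty$. Algorithm 1 with $T_n=T$ converges strongly to the solution $p$ of (1), and*

$$\psi(Tx_n)-\min\psi\le\frac{280(1+7K)D^2}{c(1-\beta)(n+6)}.$$

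**Proof.** The equation $p=P_{S_*}F(p)$ says that $p\in S_*$ and $\langle\nabla\omega(p),y-p\rangle\ge0$ for all $y\in S_*$. It therefore characterizes the solution of (1), and Theorem 2 gives convergence. The proximal gradient inequality [24, Lemma 2.3] implies

$$c\big(\psi(Tx)-\psi(p)\big)\le\langle x-Tx,x-p\rangle.$$

Now apply Theorem 1 and $\|x_n-p\|\le D$. ∎

The image recovery model of [1] has $\psi_1(x)=\|Ax-v\|^2$, an $\ell^1$-type penalty $\psi_2$, and $\omega(x)=\frac12\|x\|^2$. In our indexing, its experiments use

$$\beta_n=\frac{0.99(n+1)}{n+2},\qquad\gamma_n=\frac1{50(n+1)}.$$

These parameters satisfy (C1) with $K=2$ and (A1) with $W=1$, so Corollary 1 applies. The order $1/n$ is already known for this convex subclass [3], and we claim no improvement on it.

The separation appears on the full class of nonexpansive mappings in Banach spaces. With the same $\beta_n$ and $\gamma_n$, Algorithm 1 always has residual $O(1/n)$. On the instance of Theorem 3, every one-step rule and every rule with $\vartheta_n\ge0$ has residual at least a constant multiple of $n^{-0.52}$. This includes the safeguarded rule of [1].

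## 5. Conclusions

For scheme (2) in Banach spaces, without viscosity and with a constant averaging weight in $(0,1)$, a second inertial term improves the best worst-case residual from order $n^{-1/2}$ to order $n^{-1}$. A negative second coefficient, as proposed in [1], is necessary for this improvement. It must be accompanied by a negative first coefficient, and both must be allowed to reach $-1$.

For arbitrary real coefficients, our lower bound uses a non-Hilbert norm. In Hilbert spaces, we have proved the threshold only for convex weights. The lower bound also does not cover schemes with an additional Krasnosel'skiĭ–Mann relaxation, or the subclass of forward–backward mappings. The constant in Theorem 1 has not been optimized, and we make no claim about numerical performance.

## References

1. Wattanataweekul, R.; Janngam, K.; Suantai, S. A novel two-step inertial viscosity algorithm for bilevel optimization problems applied to image recovery. *Mathematics* **2023**, *11*, 3518.
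2. Moudafi, A. Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **2000**, *241*, 46–55.
3. Sabach, S.; Shtern, S. A first order method for solving convex bilevel optimization problems. *SIAM J. Optim.* **2017**, *27*, 640–660.
4. Jailoka, P.; Suantai, S.; Hanjing, A. A fast viscosity forward–backward algorithm for convex minimization problems with an application in image recovery. *Carpathian J. Math.* **2021**, *37*, 449–461.
5. Polyak, B.T. *Introduction to Optimization*; Optimization Software: New York, NY, USA, 1987.
6. Liang, J. Convergence Rates of First-Order Operator Splitting Methods. Ph.D. Thesis, Normandie Université, France, 2016.
7. Poon, C.; Liang, J. Geometry of first-order methods and adaptive acceleration. *arXiv* **2020**, arXiv:2003.03910.
8. Mann, W.R. Mean value methods in iteration. *Proc. Am. Math. Soc.* **1953**, *4*, 506–510.
9. Combettes, P.L.; Glaudin, L.E. Quasi-nonexpansive iterations on the affine hull of orbits: From Mann's mean value algorithm to inertial methods. *SIAM J. Optim.* **2017**, *27*, 2356–2380.
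10. Iyiola, O.S.; Shehu, Y. Convergence results of two-step inertial proximal point algorithm. *Appl. Numer. Math.* **2022**, *182*, 57–75.
11. Cominetti, R.; Soto, J.A.; Vaisman, J. On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. *Isr. J. Math.* **2014**, *199*, 757–772.
12. Bravo, M.; Cominetti, R. Sharp convergence rates for averaged nonexpansive maps. *Isr. J. Math.* **2018**, *227*, 163–188.
13. Contreras, J.P.; Cominetti, R. Optimal error bounds for non-expansive fixed-point iterations in normed spaces. *Math. Program.* **2023**, *199*, 343–374.
14. Halpern, B. Fixed points of nonexpanding maps. *Bull. Am. Math. Soc.* **1967**, *73*, 957–961.
15. Kim, D. Accelerated proximal point method for maximally monotone operators. *Math. Program.* **2021**, *190*, 57–87.
16. Boţ, R.I.; Nguyen, D.-K. Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$. *SIAM J. Numer. Anal.* **2023**, *61*, 2813–2843.
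17. Yang, T.; Jiang, T.; Chi, Y.; Cutkosky, A.; Xiao, L. Stochastic inertial Krasnosel'skii–Mann iteration achieves near-optimal sample complexity. *arXiv* **2026**, arXiv:2609.28543.
18. Lee, J. Optimal oracle complexity of dual Halpern iteration in normed spaces. *arXiv* **2026**, arXiv:2610.26484.
19. Diakonikolas, J. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. In Proceedings of the Conference on Learning Theory, 2020.
20. Alcala, J.K.; Chow, Y.T.; Sunkula, M. Moving anchor extragradient methods for smooth structured minimax problems. *arXiv* **2023**, arXiv:2308.12359.
21. Arens, R.F.; Eells, J. On embedding uniform and topological spaces. *Pac. J. Math.* **1956**, *6*, 397–403.
22. McShane, E.J. Extension of range of functions. *Bull. Am. Math. Soc.* **1934**, *40*, 837–842.
23. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*; Springer: New York, NY, USA, 2011.
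24. Beck, A.; Teboulle, M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* **2009**, *2*, 183–202.
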